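# The Spectral Bound of Conjugate Gradients for Nonquadratic Finite Sums: An Optimal Algorithm with Variance Reduction

Claude

*Autonomous unpublished manuscript*

ABSTRACT. On a quadratic function, the conjugate gradient method pays only one extra iteration for each large eigenvalue of the Hessian. We show that this property extends to nonquadratic finite sums, together with the full gain of accelerated variance reduction. Suppose that $n$ convex functions have a $\gamma$-strongly convex average, and that their curvatures are bounded by an unknown matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We give a randomized algorithm that minimizes the average with
$$\min_{j\ge0}\Big\{n(j+1)+\sqrt{n\lambda_{j+1}/\gamma}\Big\}$$
component evaluations, up to logarithmic factors. The algorithm needs only $\gamma$, its bound is independent of the dimension, and no continuity of the Hessians is assumed. For every prescribed spectrum bounded below by $2\gamma$, we prove a matching lower bound for all randomized algorithms in high dimension. We apply the result to the ridge, logistic, squared hinge and hinge models.

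2020 *Mathematics Subject Classification.* 90C25, 90C06, 90C60, 65K05.

*Key words and phrases.* conjugate gradient, variance reduction, finite sums, eigenvalue deflation, oracle complexity.

## 1. INTRODUCTION

We study the problem
$$\min_{w\in\mathbb R^d}\ \phi(w)=\frac1n\sum_{i=1}^n\phi_i(w),\tag{1.1}$$
where $\phi_i$ is the convex loss of the $i$-th training sample. One *evaluation* returns the value and a gradient of one $\phi_i$ at one point, and a *pass* consists of $n$ evaluations. The notation $\tilde O$ hides logarithmic factors.

Suppose that $\phi$ is $\gamma$-strongly convex and that each $\nabla\phi_i$ is $\Gamma$-Lipschitz. Variance reduced methods such as SVRG [14], SDCA [22] and MISO [20] converge linearly. Their accelerated versions [1, 17] need
$$\tilde O\big(n+\sqrt{n\Gamma/\gamma}\big)\tag{1.2}$$
evaluations, and Woodworth and Srebro [25] proved that this is optimal in terms of $n$, $\Gamma$ and $\gamma$.

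The conjugate gradient (CG) method has a different strength. If $\phi$ is quadratic with Hessian eigenvalues $\bar\lambda_1\ge\bar\lambda_2\ge\cdots$, then CG needs
$$\tilde O\Big(\min_{j\ge0}\big\{j+1+\sqrt{\bar\lambda_{j+1}/\gamma}\big\}\Big)\tag{1.3}$$
passes, with no knowledge of the eigenvectors [2]. For a decaying spectrum this can be far better than (1.2).

It is natural to seek both gains in one method. Jin et al. [13] combined nonlinear CG with SVRG, and Yimer, Kumam and Chaipunya [26] added a spectral parameter to the search direction. Both papers report fast convergence on quadratic and nonquadratic learning models. However, their theorems assume that the Fletcher–Reeves ratio stays below a constant smaller than one. Their rates also depend on the curvature only through $\Gamma$ and $\gamma$, so they cannot express an advantage of the type (1.3). Even with exact gradients and line searches, the classical nonlinear CG formulas may do no better than steepest descent [5]. This leaves open whether *any* method has such an advantage on nonquadratic sums.

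Several works come close to this question. Gonen, Orabona and Shalev-Shwartz [9] combined low-rank preconditioning with SVRG for ridge regression, where the Hessian is constant. Karimi and Vavasis [15] gave a method that reduces to CG on quadratics and has the accelerated worst-case rate otherwise. Liu et al. [18] and Jiang and Mokhtari [12] improved on that rate for a single nonquadratic function, assuming a Lipschitz Hessian. Gladin, Alkousa and Gasnikov [8] treated a known block of $j$ difficult variables by an outer cutting-plane method. Such a nested scheme *multiplies* the cost of the remaining problem by $j$, whereas in (1.3) the two costs are added.

We assume that the curvature of every $\phi_i$ is bounded by a matrix $H$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The Hessians may vary arbitrarily below $H$. We prove that, up to logarithmic factors, the dimension-independent complexity of (1.1) is
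$$Q=\min_{j\ge0}\Big\{n(j+1)+\sqrt{n\lambda_{j+1}/\gamma}\Big\}.\tag{1.4}$$
The method attaining it is called Spectrum-Adaptive Variance Reduction (SAVR). It has the following properties.

- It uses neither $H$ nor its eigenvalues, so its bound holds for all admissible $H$ at once.
- The choice $H=\Gamma I$ gives (1.2). If $\bar H$ bounds the curvature of $\phi$, then $H=n\bar H$ is admissible, and this gives (1.3) for nonquadratic functions. To our knowledge, the latter bound is new even for $n=1$.
- If $\lambda_j\le\gamma+\Gamma j^{-a}$ with $a>0$, it needs $\tilde O\big(1+(\Gamma/(n\gamma))^{1/(2+a)}\big)$ passes. The exponent in (1.2) is $1/2$, and a nested bound does not lower it for any $a\le2$.
- It is optimal for each spectrum separately (Theorem 4.3).

Section 2 explains the ideas and Section 3 states the algorithm. Section 4 proves the upper and lower bounds. Section 5 treats the four learning models of [26], and Section 6 concludes.

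## 2. VARIANCE REDUCTION WITH AN UNKNOWN SPECTRUM

Preconditioning alone does not give (1.4). Along a leading eigenvector of $H$, the curvature can be $\lambda_1$ at one point and $\gamma$ at another, and no change of variables removes this ratio. Such directions call for cutting planes, while the other directions call for acceleration. The difficulty is to make one iteration serve both purposes.

Like the methods of [13, 26], SAVR has two loops. The inner loop solves a proximal subproblem by MISO steps [20], as in Catalyst [17], but in a metric $M$ that is learned during the run. When a sampled component shows more curvature than $M$ allows, $M$ receives a rank-one update. This is a space dilation in the sense of Shor [23], and we count the updates by a determinant argument as in [11].

The outer loop couples two points in the manner of Lan's accelerated bundle-level method [16]. Each iteration either decreases $\phi$ or produces a cut. The key observation is that every cut preserves a whole $M$-ellipsoid around the minimizer. This ellipsoid is thin only in the few learned directions. We therefore measure the set of remaining candidates by a Gaussian measure. The thin directions contribute a determinant, the distance to the minimizer contributes a Gaussian shift, and the logarithms of these two factors add.

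Centers of log-concave measures were used to obtain mistake bounds in [7]. Bubeck and Lee [4] combined cutting-plane centers with first-order methods, without a bound of the type (1.3).

## 3. MAIN RESULT

We write $\|x\|_M^2=x^TMx$. For nonsmooth $\phi_i$, the symbol $\nabla\phi_i$ denotes a fixed choice of subgradient, and $\nabla\phi$ is the average of these choices. The *tangent* of $\phi_i$ at $x$ is the affine function $z\mapsto\phi_i(x)+\langle\nabla\phi_i(x),z-x\rangle$.

Let $\pi$ be a nondegenerate Gaussian measure and let $P$ be a convex set with $\pi(P)>0$. A point $u$ is a *center* of $(\pi,P)$ if every closed halfspace $S$ with $u$ on its boundary satisfies $\pi(P\cap S)\ge\pi(P)/4$. The mean of $\pi$ conditioned on $P$ is a center. Indeed, by Grünbaum's inequality for log-concave distributions, every halfspace containing the mean has probability at least $1/e$ [19].

---

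**Algorithm 1: Inner loop at a point $y$** (the matrix $M$ and the number $\theta$ are shared with Algorithm 2)

1. Begin an *attempt*: for every $i$, let $\ell_i$ be the tangent of $\phi_i$ at $y$.
2. Repeat the following step.
   - Put $\ell=\frac1n\sum_i\ell_i$ and $x=y-nM^{-1}\nabla\ell$.
   - With probability $1/n$, compute $\phi(x)$, and **return** $(x,\ell)$ if $\phi(x)\le\ell(x)+2\theta$.
   - Draw $i$ uniformly. Put $e_i=\phi_i(x)-\ell_i(x)$ and $h_i=\nabla\phi_i(x)-\nabla\ell_i$.
   - If $\|h_i\|_{M^{-1}}^2>e_i+\theta$, *update* $M\leftarrow M+h_ih_i^T/\|h_i\|_{M^{-1}}^2$ and go to line 1.
   - Otherwise, if $e_i\ge\theta$, replace $\ell_i$ by the tangent of $\phi_i$ at $x$.

---

A stage of the method receives a point $w_0$ and numbers $\Delta,R>0$ such that, for a minimizer $w_*$,
$$\phi(w_0)-\phi(w_*)\le\Delta,\qquad\|w_0-w_*\|\le R.\tag{3.5}$$
For a positive integer $K$ it uses the parameters
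$$L=\frac{nK^2\Delta}{R^2},\qquad\theta=\frac{\Delta}{16K},\qquad\sigma^2=\frac{R^2}{4K},\qquad\pi=\mathcal N(w_0,\sigma^2I).\tag{3.6}$$

---

**Algorithm 2: One stage of SAVR**

For $K=1,2,4,\dots$ do the following.

1. Set the parameters (3.6), and put $w=w_0$, $P=\mathbb R^d$ and $M=LI$.
2. For $t=1,\dots,14K$:
   - Let $u$ be a center of $(\pi,P)$, and put $y=w+(u-w)/K$.
   - Run Algorithm 1 at $y$ to obtain $(x,\ell)$. If $M$ is updated for the $(K+1)$-th time, abandon this value of $K$ at once and pass to the next.
   - If $\phi(x)\le\phi(w)-2\theta$, put $w=x$ (a *descent step*).
   - Otherwise put $P\leftarrow P\cap\{z:\langle\nabla\ell,z-u\rangle\le0\}$ (a *cut*).
3. **Return** $w$.

---

For a $\gamma$-strongly convex $\phi$ and a starting point $w^0$, SAVR puts $\Delta_0=\|\nabla\phi(w^0)\|^2/(2\gamma)$. It obtains $w^{s+1}$ by running Algorithm 2 from $w^s$ with $\Delta=2^{-s}\Delta_0$ and $R=\sqrt{2\Delta/\gamma}$.

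The method stores the table $(\ell_i)$ and $O(K)$ further vectors. Since $M-LI$ has rank at most $K$, an inner step takes $O(Kd)$ arithmetic operations besides its evaluations. Finding a center requires no evaluations. The conditioned measure differs from $\pi$ only in the span of the cut normals, which has dimension at most $14K$. In that span, a center can be found with high probability in time polynomial in $K$ by sampling [3, 19]. The analysis holds for any choice of centers.

## 4. CONVERGENCE ANALYSIS

We write $\phi_*=\phi(w_*)$ and use the following assumptions.

**Assumption 1.** Each $\phi_i$ is convex, and there are a positive semidefinite matrix $H$ and a number $\delta\ge0$ such that, for all $i$, $x$ and $z$,
$$\phi_i(z)-\phi_i(x)-\langle\nabla\phi_i(x),z-x\rangle\le\tfrac12\|z-x\|_H^2+\delta.\tag{4.7}$$
The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_d$, and we put $\lambda_j=0$ for $j>d$.

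**Assumption 2.** The function $\phi$ is $\gamma$-strongly convex.

For twice differentiable components, (4.7) with $\delta=0$ says that $\nabla^2\phi_i\preceq H$. The slack $\delta$, taken from [6], admits nonsmooth losses. Averaging shows that $\phi$ also satisfies (4.7). Conversely, the left sides of (4.7) are nonnegative, so a bound $\bar H$ for $\phi$ with $\delta=0$ gives the bound $n\bar H$ for every $\phi_i$.

We also use Šidák's inequality [24]: for centered jointly Gaussian variables $X_1,\dots,X_N$ and positive numbers $c_t$,
$$\Pr\big(|X_t|\le c_t\text{ for all }t\big)\ge\prod_t\Pr\big(|X_t|\le c_t\big).\tag{4.8}$$

**Lemma 4.1.** *Let $f$ be a convex function satisfying (4.7), and let $\ell\le f$ be affine. Put $e=f(x)-\ell(x)$ and $h=\nabla f(x)-\nabla\ell$. Then $hh^T\preceq2(e+\delta)H$.*

*Proof.* For every vector $s$ and every real $t$,
$$0\le(f-\ell)(x-ts)\le e+\delta-t\langle h,s\rangle+\tfrac{t^2}2\|s\|_H^2.$$
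Hence $\langle h,s\rangle^2\le2(e+\delta)\|s\|_H^2$. □

The next lemma bounds the number of updates of the metric.

**Lemma 4.2.** *After $r$ updates with a fixed $K$, we have $\det(M/L)=2^r$. If Assumption 1 holds with $\delta\le\theta$ and $\lambda_{j+1}\le L/8$, then*
$$r\le6j\ln(1+8\lambda_1/L).\tag{4.9}$$

*Proof.* An update adds $bb^T$, where $b=h_i/\|h_i\|_{M^{-1}}$. It multiplies the determinant by $1+\|b\|_{M^{-1}}^2=2$.

Each $\ell_i$ is a tangent, so $\ell_i\le\phi_i$. At an update we have $\|h_i\|_{M^{-1}}^2>e_i+\delta$, and Lemma 4.1 gives $bb^T\preceq2H$.

We may assume $j\le d$. Let $V$ be the span of the first $j$ eigenvectors of $H$. The projections of $b$ on $V$ and $V^\perp$ have squared norms at most $2\lambda_1$ and $2\lambda_{j+1}$. Thus the corresponding diagonal blocks of $M/L-I$ have traces at most $2r\lambda_1/L$ and $r/4$.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. For $j\ge1$, the arithmetic-geometric mean inequality therefore gives
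$$r\ln2\le j\ln\Big(1+\frac{2r\lambda_1}{jL}\Big)+\frac r4\le j\ln\Big(1+\frac{8\lambda_1}L\Big)+j\ln\Big(1+\frac r{4j}\Big)+\frac r4.$$
The last two terms sum to at most $r/2$, and $\ln2-\frac12>\frac16$. This proves (4.9). For $j=0$ we get $r\ln2\le r/4$, so $r=0$. □

The metric need not dominate the curvature of the components that were not sampled. The following lemma shows that an attempt is short in spite of this.

**Lemma 4.3.** *Let (3.5) and Assumption 1 hold with $\delta\le\theta$, and put $\kappa=\lambda_1R^2/\Delta$. Conditionally on the past, each attempt uses $O(n\ln(2+\kappa))$ evaluations in expectation.*

*Proof.* The matrix $M$ is fixed during an attempt. Put
$$\Phi(z)=\phi(z)+\tfrac1{2n}\|z-y\|_M^2,\qquad D=\min_z\big\{\ell(z)+\tfrac1{2n}\|z-y\|_M^2\big\},\qquad Z=\min\Phi-D+2\theta.$$
The minimum defining $D$ is attained at the current point $x$. With $\bar e=\frac1n\sum_ie_i=\phi(x)-\ell(x)$, we have $\Phi(x)-D=\bar e$. Hence
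$$2\theta\le Z\le\bar e+2\theta.\tag{4.10}$$

The function minimized in $D$ equals $D+\frac1{2n}\|z-x\|_M^2$. Replacing $\ell_i$ adds $\frac1n(e_i+\langle h_i,z-x\rangle)$ to it. So a replacement increases $D$ by
$$\frac1n\Big(e_i-\frac12\|h_i\|_{M^{-1}}^2\Big)\ge\frac{e_i-\theta}{2n}\ge0.\tag{4.11}$$
In particular, $Z$ never increases. At each step one of three cases occurs.

- If $\bar e\le2\theta$, the attempt ends with probability at least $1/n$.
- If some index satisfies $\|h_i\|_{M^{-1}}^2>e_i+\theta$, the attempt again ends with probability at least $1/n$.
- Otherwise, by (4.10) and (4.11), the expected decrease of $Z$ is at least $(\bar e-\theta)/(2n)\ge\bar e/(4n)\ge Z/(8n)$.

Let $T$ be the number of steps in the attempt, and let $Z_t$ be the value of $Z$ after $t$ steps. In all three cases, the conditional expectation of $Z_t\mathbf 1\{T>t\}$ contracts by the factor $1-1/(8n)$. Since $Z_t\ge2\theta$,
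$$\Pr(T>t)\le\frac{Z_0}{2\theta}e^{-t/(8n)},\qquad\mathbb E[T]=O\Big(n+n\ln\frac{Z_0}{2\theta}\Big).\tag{4.12}$$

It remains to bound $Z_0$. Each cut keeps at least a quarter of the measure of $P$, and fewer than $14K$ cuts have been made. Hence the halfspace $\{z:\langle u-w_0,z-u\rangle\ge0\}$ has $\pi$-measure at least $4^{-14K}$. Its measure is also at most $\exp(-\|u-w_0\|^2/(2\sigma^2))$. By (3.6) we obtain $\|u-w_0\|\le4R$, and so $\|u-w_*\|\le5R$.

Put $G=\phi-\phi_*$. Lemma 4.1, applied to $\phi$ and the constant $\phi_*$, gives
$$\|\nabla\phi(z)\|^2\le2\lambda_1(G(z)+\delta)\quad\text{for all }z.$$
By convexity, $G(u)^2\le25R^2\|\nabla\phi(u)\|^2\le50\lambda_1R^2(G(u)+\delta)$. Therefore $G(u)\le50\lambda_1R^2+\delta$. Since $G(w)\le\Delta$ and $y$ lies between $w$ and $u$, we get $G(y)+\delta\le(2+50\kappa)\Delta$.

At the start of the attempt, $\min\Phi\le\phi(y)$ and $D=\phi(y)-\frac n2\|\nabla\phi(y)\|_{M^{-1}}^2$. As $M\succeq LI$,
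$$\frac{Z_0}{2\theta}\le1+\frac{n\lambda_1(2+50\kappa)\Delta}{2\theta L}=1+\frac{8\kappa(2+50\kappa)}K\le(1+20\kappa)^2.$$
The initialization costs $n$ evaluations, and each step costs at most two in conditional expectation. The claim follows from (4.12). □

The next lemma is where the two costs are added. It uses only convexity.

**Lemma 4.4.** *Let (3.5) hold. Suppose that the $14K$ iterations are completed, with matrices $M\succeq LI$ that are nondecreasing and satisfy $\det(M/L)\le2^K$. Then the returned point satisfies $\phi(w)-\phi_*\le\Delta/2$.*

*Proof.* Suppose not. Then $\phi(w)-\phi_*>\Delta/2$ throughout the run. Each descent step gains at least $\Delta/(8K)$, so there are fewer than $4K$ of them. The number $N$ of cuts thus exceeds $10K$.

Consider a cut, and put $g=\nabla\ell$. We have $\ell(x)\ge\phi(x)-2\theta>\phi(w)-4\theta$. Since $y-x=nM^{-1}g$,
$$\ell(y)>\phi(w)-\frac\Delta{4K}+n\|g\|_{M^{-1}}^2.$$
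Now $u=Ky-(K-1)w$ and $\ell(w)\le\phi(w)$. Therefore
$$\ell(u)>\phi(w)-\frac\Delta4+nK\|g\|_{M^{-1}}^2.$$
Subtracting $\ell(w_*)\le\phi_*<\phi(w)-\Delta/2$, we find
$$\langle g,u-w_*\rangle>\frac\Delta4+nK\|g\|_{M^{-1}}^2\ge\sqrt{nK\Delta}\,\|g\|_{M^{-1}}=2\sigma\sqrt L\,\|g\|_{M^{-1}}.\tag{4.13}$$
In particular $g\ne0$, so the cut removes at least a quarter of the measure. The final set $P$ satisfies
$$\pi(P)\le(3/4)^N.\tag{4.14}$$

From now on $M$ is the final matrix, and $g_1,\dots,g_N$ are the cut normals. Enlarging $M$ only decreases the last expression in (4.13). Hence $P$ contains $w_*+C$, where
$$C=\big\{z:|\langle g_t,z\rangle|\le2\sigma\sqrt L\,\|g_t\|_{M^{-1}}\text{ for }t=1,\dots,N\big\}.$$
Let $\nu=\mathcal N(0,\sigma^2I)$, $\nu'=\mathcal N(0,\sigma^2LM^{-1})$ and $a=w_*-w_0$. Since $C$ is symmetric,
$$\pi(w_*+C)=e^{-\|a\|^2/(2\sigma^2)}\int_C\cosh\big(\langle a,z\rangle/\sigma^2\big)\,d\nu(z)\ge e^{-2K}\nu(C).$$
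Since $M\succeq LI$, the density of $\nu'$ is at most $\det(M/L)^{1/2}$ times that of $\nu$. Thus $\nu(C)\ge2^{-K/2}\nu'(C)$.

Under $\nu'$, each inequality defining $C$ asks a centered Gaussian variable to lie within two standard deviations. By (4.8), $\nu'(C)\ge0.95^N$. Combining these bounds with (4.14) gives
$$(3/4)^N\ge e^{-2K}\,2^{-K/2}\,0.95^N,\qquad\text{so}\qquad N\le\frac{2+\frac12\ln2}{\ln(0.95/0.75)}\,K<10K.$$
This is a contradiction. □

We can now prove the main results.

**Theorem 4.1.** *Let (3.5) and Assumption 1 hold, and put $\kappa=\lambda_1R^2/\Delta$. Let $\bar K\ge1$ be a power of two such that, for some $j\ge0$,*
$$\bar K\ge6j\ln(1+8\kappa),\qquad\bar K^2\ge\frac{8\lambda_{j+1}R^2}{n\Delta},\qquad\delta\le\frac\Delta{16\bar K}.\tag{4.15}$$
*Then Algorithm 2 almost surely returns a point with $\phi(w)-\phi_*\le\Delta/2$. It uses $O(n\bar K\ln(2+\kappa))$ evaluations in expectation.*

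*Proof.* For $K=\bar K$ we have $\delta\le\theta$, $\lambda_{j+1}\le L/8$ and $\lambda_1/L\le\kappa$. By Lemma 4.2 there are at most $\bar K$ updates, so this value of $K$ is not abandoned. Only values $K\le\bar K$ are therefore tried, and $\delta\le\theta$ holds for all of them.

Every attempt ends with a return or an update, so a value $K$ involves at most $15K+1$ attempts. Lemma 4.3 and summation over $K$ give the expected cost. In the completed run, $\det(M/L)\le2^K$ by Lemma 4.2, and Lemma 4.4 gives the accuracy. □

**Theorem 4.2.** *Let Assumptions 1 and 2 hold with $\delta=0$, put $\kappa=2\lambda_1/\gamma$, and let $0<\epsilon\le\Delta_0/2$. After $\lceil\log_2(\Delta_0/\epsilon)\rceil$ stages, SAVR almost surely has a point with $\phi(w)-\phi_*\le\epsilon$. Its expected number of evaluations is*
$$O\Big(\min_{j\ge0}\Big\{n+nj\ln\kappa+\sqrt{\frac{n\lambda_{j+1}}\gamma}\Big\}\,\ln\kappa\,\ln\frac{\Delta_0}\epsilon\Big),\tag{4.16}$$
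*with an absolute constant.*

*Proof.* Strong convexity gives $\phi(w^0)-\phi_*\le\Delta_0$. It also shows that $\phi(w^s)-\phi_*\le\Delta$ implies $\|w^s-w_*\|^2\le2\Delta/\gamma=R^2$. In every stage, $\lambda_1R^2/\Delta=\kappa\ge2$.

Fix $j$, and let $\bar K$ be the least power of two that is at least
$$\max\Big\{1,\ 6j\ln(1+8\kappa),\ 4\sqrt{\lambda_{j+1}/(n\gamma)}\Big\}.$$
Then (4.15) holds. By induction and Theorem 4.1, $\phi(w^s)-\phi_*\le2^{-s}\Delta_0$, and each stage has expected cost $O(n\bar K\ln\kappa)$. The algorithm does not depend on $j$, so we may take the minimum over $j$. □

For a convex problem with $\|w^0-w_*\|\le R$, one adds $\frac{\epsilon}{2R^2}\|w-w^0\|^2$ to each component and solves to accuracy $\epsilon/2$. This gives (1.4), up to logarithms, with $\gamma$ replaced by $\epsilon/R^2$.

We now show that (1.4) cannot be improved. The construction uses Nesterov's chain [21], with hidden random directions and inactive links as in [25]. Each link is assigned to a random component. Its threshold grows with the norm of the query point, so the queries need not be bounded.

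**Theorem 4.3.** *Let $n\ge1$ and $\gamma>0$, let $\lambda_1\ge\lambda_2\ge\dots\ge2\gamma$ be any infinite sequence, and define $Q$ by (1.4). Let $d$ be sufficiently large. For every randomized algorithm making at most $Q/400$ evaluations, there are $\gamma$-strongly convex functions $\phi_1,\dots,\phi_n$ on $\mathbb R^d$ with the following properties. Assumption 1 holds with $\delta=0$ and a matrix with eigenvalues $\lambda_1,\dots,\lambda_d$. Moreover $w_*\ne0$, and the output $\hat w$ satisfies*
$$\Pr\big(\|\hat w-w_*\|\ge\|w_*\|/25\big)\ge1/2.\tag{4.17}$$

*Proof.* By scaling we may take $\gamma=1$. Let $k$ be the largest integer $k\ge2$ with $\lambda_k\ge25nk^2$, or let $k=1$ if there is none. In both cases $\lambda_{k+1}<25n(k+1)^2$, so $Q\le6n(k+1)\le12nk$. The algorithm therefore makes at most $T=\lfloor nk/32\rfloor$ evaluations.

*The instance.* Put $\eta=1/(144nk^4)$ and let $d\ge k+16k(T+1)/\eta^2$. Choose a uniformly random orthonormal system $v_1,\dots,v_k$. Independently, choose independent uniform indices $i_1,\dots,i_k$ in $\{1,\dots,n\}$. With $\omega(x)=\sqrt{1+\|x\|^2}$, define
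$$q_1(x)=-\langle v_1,x\rangle,\qquad q_l(x)=\tfrac{3k^2}2\,\big(s_l(x)\big)_+^2,\qquad s_l(x)=\langle v_{l-1}-v_l,x\rangle-\eta\,\omega(x)$$
for $2\le l\le k$, and put
$$\phi_i(x)=\tfrac34\|x\|^2+n\sum_{l:\,i_l=i}q_l(x).\tag{4.18}$$

*Curvature.* The gradients are locally Lipschitz, so it suffices to bound the Hessians almost everywhere. Put $a_l=v_{l-1}-v_l$, and let $\Pi$ be the projection on the span of the $v_l$. We have $\|\nabla\omega\|\le1$, $0\preceq\nabla^2\omega\preceq I/\omega$ and $s_l\le2\omega$. Where $s_l>0$,
$$\nabla^2q_l=3k^2\big(\nabla s_l\nabla s_l^T-\eta s_l\nabla^2\omega\big).$$
Hence, almost everywhere,
$$-6k^2\eta I\preceq\nabla^2q_l\preceq6k^2(a_la_l^T+\eta^2I).$$
Since $\sum_la_la_l^T\preceq4\Pi$ and $6nk^3\eta\le\frac12$, we obtain
$$I\preceq\nabla^2\phi_i\preceq2I+24nk^2\,\Pi.$$
For $k\ge2$ we have $2+24nk^2\le\lambda_k$. Thus Assumption 1 holds for a matrix with eigenvalues $\lambda_1,\dots,\lambda_d$ whose first eigenvectors are $v_1,\dots,v_k$. For $k=1$ the Hessians equal $\frac32I$, and the same is true.

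*The minimizer.* Let $x^0$ minimize the function obtained from $\phi$ by setting $\eta=0$. It lies in the span of the $v_l$, and its coordinates $x_l=\langle v_l,x^0\rangle$ satisfy
$$\tfrac32x_l=t_l-t_{l+1},\qquad t_1=1,\quad t_{k+1}=0,\quad t_l=3k^2(x_{l-1}-x_l)_+\ \ (2\le l\le k).$$
If $l\le k$ were the first index with $t_l=0$, we would have $x_{l-1}>0\ge x_l$, which contradicts $t_l=0$. So $t_1,\dots,t_k$ are positive, and $x_1>\dots>x_k>0$.

It follows that $t_l\le1$, and hence $x_1-x_k\le1/(3k)$. As $\sum_lx_l=\frac23$, every $x_l$ lies in $[\frac1{3k},\frac1k]$.

Restoring $\eta$ changes each $\nabla q_l(x^0)$ by at most $3k^2(2+\sqrt2)\eta\le12k^2\eta$. Strong convexity gives $\|w_*-x^0\|\le\|\nabla\phi(x^0)\|\le1/(12k)$. Consequently
$$\langle v_l,w_*\rangle\ge\frac1{4k}\quad(1\le l\le k),\qquad\|w_*\|\le\frac2{\sqrt k}.\tag{4.19}$$

*A simulated oracle.* Keep a counter $p$, initially zero. On a query $(i,x)$, increase $p$ by one if $p<k$ and $i=i_{p+1}$. Then answer according to (4.18), keeping only the terms with $l\le p$. We run the algorithm against this oracle and regard its output as one more query point.

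Fix the random bits of the algorithm and the indices $i_l$. The event that the counter equals $p$ before a given query depends only on $v_1,\dots,v_p$. On that event, so does the query point $x$. Given these vectors, each $v_l$ with $l>p$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the bound
$$|\langle v_l,x\rangle|\le\tfrac\eta2\|x\|\tag{4.20}$$
fails with probability at most $4/(\eta^2(d-k))$.

By the choice of $d$, with probability at least $3/4$ the bound (4.20) holds at all query points for all $l>p$. In that case $s_l(x)<0$ for every $l\ge p+2$. The simulated answers are then the true answers, and the two runs coincide.

*The counter moves slowly.* Let $T_l$ be the number of queries taken to move the counter from $l-1$ to $l$, with $T_l=\infty$ if this never happens. Until this move, the simulated answers depend on $i_l$ only through the fact that the indices tried since the preceding move were different from it. Hence $\Pr(T_l\le n/8)\le1/8$.

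Put $m=\lfloor k/2\rfloor+1$. If the counter reaches $m$, then $T_1+\dots+T_m\le T<nm/16$. More than half of these $m$ times are then at most $n/8$. By Markov's inequality this has probability at most $1/4$.

*Conclusion.* With probability at least $1/2$, the true output satisfies (4.20) for at least $k/2$ indices $l$. If $\|\hat w\|>4$, then $\|\hat w-w_*\|\ge\|w_*\|$ by (4.19). Otherwise $|\langle v_l,\hat w\rangle|\le2\eta\le1/(8k)$ for those indices, and (4.19) gives
$$\|\hat w-w_*\|^2\ge\frac k2\cdot\frac1{64k^2}\ge\frac{\|w_*\|^2}{512}.$$
Averaging over the random instance yields a fixed instance satisfying (4.17). □

Started at the origin, SAVR has $\Delta_0\le\lambda_1^2\|w_*\|^2/(2\gamma)$. It therefore reaches a distance smaller than $\|w_*\|/25$ after $O(\ln\kappa)$ stages, using $O(Q\ln^3\kappa)$ evaluations in expectation. Thus Theorems 4.2 and 4.3 match up to a factor $O(\ln^3\kappa)$.

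## 5. EXAMPLES

We turn to the four learning models used in [13, 26]. The statements in this section are consequences of the theorems; we report no numerical experiments. Let
$$\phi_i(w)=\psi_i(\langle a_i,w\rangle)+\frac\gamma2\|w\|^2,\qquad\|a_i\|\le1,\tag{5.21}$$
with convex losses $\psi_i$. The eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$ of $A=\frac1n\sum_ia_ia_i^T$ satisfy $\alpha_j\le1/j$, because $\operatorname{tr}A\le1$.

**5.1. Ridge, logistic and squared hinge losses.** Here $\psi_i'$ is $2$-Lipschitz. Both $H=(\gamma+2)I$ and $H=\gamma I+2nA$ are admissible. In every dimension, SAVR therefore uses
$$\tilde O\Big(n+\min\big\{\sqrt{n/\gamma},\ n\gamma^{-1/3}\big\}\Big)$$
evaluations. When the data vectors are available, we also obtain a bound on the running time. We count an evaluation of $\psi_i$ or $\psi_i'$ as one operation.

**Corollary 5.1.** *Let a subspace $V$ of dimension $j$ be given, and put*
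$$\tau=\frac1n\sum_i\operatorname{dist}(a_i,V)^2,\qquad K_0=j+1+\sqrt{\frac\tau{n\gamma}}.$$
*For the losses above, an $\epsilon$-minimizer can be found with $\tilde O(ndK_0+dK_0^2)$ expected arithmetic operations and $\tilde O(K_0)$ center computations in dimension $\tilde O(K_0)$.*

*Proof.* Put $m_i=1+\lfloor\operatorname{dist}(a_i,V)^2/\tau\rfloor$, with $m_i=1$ if $\tau=0$. Then $n'=\sum_im_i\le2n$. Replace $\phi_i$ by $m_i$ copies of
$$\frac{n'}{nm_i}\psi_i(\langle a_i,w\rangle)+\frac\gamma2\|w\|^2.$$
The average is unchanged. Let $\Pi$ be the projection on $V$. Since $a_ia_i^T\preceq2\Pi+2\operatorname{dist}(a_i,V)^2I$, the new components satisfy Assumption 1 with $\delta=0$ and $H=(\gamma+8\tau)I+8\Pi$.

Now $L=n'\gamma K^2/2$. Choose $K=\tilde O(K_0)$ so that $L\ge2(\gamma+8\tau)$ and $K\ge j\log_2(1+16/L)$. Run each stage with this $K$ and with the initial matrix $M=LI+16\Pi$. Then $M\succeq2H$, so by Lemma 4.1 no update occurs. Also $M\succeq LI$ and $\det(M/L)\le2^K$, so the proofs of Lemmas 4.3 and 4.4 apply.

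After $j$ Householder reflections of the data, $M$ is diagonal. An inner step then takes $O(d)$ expected operations. Maintaining a basis for the cut normals takes $O(dK)$ operations per outer iteration. □

For the leading principal subspace, $\tau=\sum_{l>j}\alpha_l$. Randomized range finding [10] gives a subspace of dimension $O(j)$ whose expected residual is within a constant factor of this, in $O(ndj)$ operations. If $\alpha_l=O(l^{-a})$ with $a>1$, the number of passes becomes $\tilde O\big(1+(n\gamma)^{-1/(1+a)}\big)$, against $\tilde O\big(1+(n\gamma)^{-1/2}\big)$ from (1.2). Thus a dependence on the tail of the spectrum, obtained in [9] for ridge regression, also holds for the logistic and squared hinge losses.

**5.2. Hinge loss.** Let each $\psi_i$ be $1$-Lipschitz, and regard $\phi$ as a single component. The inequality $2|t|\le\delta+t^2/\delta$ shows that (4.7) holds for every $\delta>0$ with $H=\gamma I+2A/\delta$.

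In Theorem 4.1 take $\delta=\Delta/(16\bar K)$ and $j=\lfloor\bar K/(6\ln(1+8\kappa))\rfloor$. Then
$$\kappa\le2+\frac{64\bar K}{\gamma\Delta},\qquad\lambda_{j+1}\le\gamma+\frac{192\ln(1+8\kappa)}\Delta.$$
So (4.15) holds for some $\bar K=\tilde O(1+(\gamma\Delta)^{-1/2})$. Summing over the stages, SAVR needs $\tilde O(1+(\gamma\epsilon)^{-1/2})$ values and subgradients of $\phi$. The general black-box bound for strongly convex nonsmooth functions is of order $(\gamma\epsilon)^{-1}$. SAVR obtains the faster rate without smoothing the loss and without access to the data vectors.

## 6. CONCLUSION

The additive treatment of large eigenvalues by the CG method does not depend on the objective being quadratic, and it is compatible with accelerated variance reduction. Under an unknown matrix bound on the curvature, SAVR attains the complexity (1.4) up to logarithmic factors. In high dimension, no randomized method does better for any spectrum bounded below by $2\gamma$.

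SAVR is not a Fletcher–Reeves or Polak–Ribière recursion, and our results make no claim about those formulas. It stores a table of gradients and computes Gaussian centers. It remains open whether (1.4) can be attained with the small memory and cheap iterations of CG, and whether the logarithmic gap between our bounds can be closed.
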